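# An Exact Uncertainty Principle for All Discrete Signals, with Spreads Measured from Midpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance form of Heisenberg's inequality is false for the Discrete Fourier Transform, since an impulse has no spread in time and a finite spread in frequency. The usual remedies restrict the class of signals or change the weight that measures spread. We ask instead from which points the spreads should be measured. If the time and frequency centers both lie midway between samples, we prove that the inequality holds for every signal of every length, with the constant of the real line and no error term. For even lengths more is true, in every dimension. Each signal is matched by a function on $\mathbb R^n$ of equal energy that is at least as concentrated in both domains, for all operator monotone functions of the squared distance from such centers. For these lengths and centers, Beckner's logarithmic inequality and Pitt's inequality with exponent at most 2 therefore hold with their sharp Euclidean constants. Finally, for fixed offsets and all large lengths, Heisenberg's inequality holds for every signal if both centers are farther from the grid than an explicit threshold, about 0.296 samples, and fails if either is closer.

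## I. Introduction

The resolution of a time-frequency analysis is limited by how well the window and its Fourier Transform can be concentrated together. For functions on $\mathbb R^n$ this limit is known exactly in several senses. Put
$$\hat f(\xi):=\int_{\mathbb R^n} f(t)e^{-2\pi i\xi\cdot t}\,dt,$$
and let $\mathcal B$ be the space of $f$ with $f,\ |t|f,\ |\xi|\hat f\in L_2(\mathbb R^n)$. We recall the inequalities of Heisenberg [2], of Pitt with the constant found by Herbst [3], [4], and of Beckner [4].

**Theorem 1.** *For $f\in\mathcal B$ the following hold, with best possible constants.*

*(a) If $n=1$, then $\|tf\|_2\|\xi\hat f\|_2\ge\|f\|_2^2/(4\pi)$.*

*(b) If $0<p\le2$ and $p<n$, then*
$$\int|\xi|^{-p}|\hat f|^2\le C_{n,p}\int|t|^p|f|^2,\qquad C_{n,p}:=\pi^p\,\frac{\Gamma(\frac{n-p}4)^2}{\Gamma(\frac{n+p}4)^2}.$$

*(c) With $B_n:=(\Gamma'/\Gamma)(n/4)-\log\pi$,*
$$\int\log|t|\,|f|^2+\int\log|\xi|\,|\hat f|^2\ge B_n\|f\|_2^2 .$$

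These are usually stated for Schwartz functions. They extend to $\mathcal B$ by density, where for (c) one uses (b) with $p=1/2$.

For finite signals, Nam [1] proposed a variance built from the distance on the discrete circle. He observed that it obeys no uncertainty principle in general. He then announced, with a sketch of proof, an approximate version of (a) for signals obtained by periodizing and sampling a well-localized function.

On the line, the centers from which spreads are measured are immaterial, because a translation and a modulation move them anywhere. A discrete signal can only be moved by whole samples. This suggests two questions which, to our knowledge, have not been asked. From which centers does Heisenberg's inequality hold exactly, for all discrete signals? And can Nam's passage from functions to signals be reversed, so that every signal yields a function that is no more spread out?

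## II. Related Works on Discrete Spreads

### A. Sequences and Lattices

For an infinite sequence, Heisenberg's inequality holds with the usual constant if the spectrum vanishes at the Nyquist frequency, and it can fail otherwise [5], [6]. The reason is that such a spectrum can be extended by zero to the line. We use the same extension. For finite signals, however, both spreads are sums, and one must also control the error of replacing an integral by a sum. In computational physics, discretizations of the kinetic energy have been designed to make the error one-sided [7].

Sharp Euclidean constants need not survive discretization. For instance, the nearest-neighbor Hardy inequality on $\mathbb Z^n$ has the Euclidean constant for $n=3,4$ and a worse one for $n\ge9$ [8].

### B. Finite Signals

Exact inequalities for the Discrete Fourier Transform are known when spread is measured by trigonometric weights or finite differences [9]–[11].

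With the quadratic weight, the problem concerns a finite version of the harmonic oscillator. Its approximation of the continuous oscillator for large lengths is studied in [12]. For odd lengths and centers on the grid, Cotfas and Dragoman [13] computed uncertainty products of discrete Gaussians, and the values they list lie slightly *below* the Heisenberg bound. Thakuria et al. [14] recently studied the attainable covariance matrices by convex geometry and numerical optimization, finding the least sum of variances one length at a time. We know of no earlier result for these weights that gives the continuous constant for all signals of all lengths.

## III. From Discrete Signals Back to Functions

### A. Spreads About a Given Center

Following [1], we index $\mathbf x\in\mathbb C^N$ by the grid $\mathcal D_N:=N^{-1/2}\mathbb Z$ modulo $\sqrt N$, and set
$$\hat{\mathbf x}(k):=\frac1{\sqrt N}\sum_{j\in\mathcal D_N}\mathbf x(j)e^{-2\pi ijk},\qquad d(j,a):=\min_{l\in\sqrt N\mathbb Z}|j-a-l|.$$
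The spread of $\mathbf x\neq0$ about $a\in\mathbb R$ is
$$v_{\mathbf x}(a):=\frac1{\|\mathbf x\|_2^2}\sum_{j\in\mathcal D_N}d(j,a)^2|\mathbf x(j)|^2 .$$
Nam's variance is $v_{\mathbf x}:=\min_a v_{\mathbf x}(a)$.

The *offset* of $a$ is the number $\alpha\in[0,1)$ with $\sqrt N a+\alpha\in\mathbb Z$. We call $a$ a *midpoint* if its offset is $1/2$. On $\mathcal D_N^n$ we transform in each coordinate and put $d(j,a)^2:=\sum_i d(j_i,a_i)^2$. A point of $\mathbb R^n$ is a midpoint if all its coordinates are.

### B. Uncertainty at the Midpoints

Our first result makes no assumption on the signal or its length.

**Theorem 2.** *Let $N\ge1$ and let $a,b$ be midpoints. Every nonzero $\mathbf x\in\mathbb C^N$ satisfies*
$$v_{\mathbf x}(a)\,v_{\hat{\mathbf x}}(b)>\frac1{16\pi^2}.\tag{1}$$
*No larger constant is valid for all $N$. For Nam's variances, (1) implies*
$$\Big(v_{\mathbf x}+\frac1{4N}\Big)\Big(v_{\hat{\mathbf x}}+\frac1{4N}\Big)>\frac1{16\pi^2}.\tag{2}$$

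For even $N$ there is a general principle behind (1). By Löwner's theorem [15, Ch. V], the operator monotone functions on $(0,\infty)$ are those of the form
$$h(u)=c_0+c_1u+\int_{[0,\infty)}\Big(\frac1{1+s}-\frac1{u+s}\Big)d\mu(s),\tag{3}$$
where $c_0\in\mathbb R$, $c_1\ge0$, and $\mu$ is a positive measure with $\int(1+s)^{-2}d\mu<\infty$. They include $\log u$, as well as $u^{p/2}$ and $-u^{-p/2}$ for $0<p\le2$.

**Theorem 3.** *Let $N$ be even, $n\ge1$, and let $a,b\in\mathbb R^n$ be midpoints. For every signal $\mathbf x$ on $\mathcal D_N^n$ there is a nonnegative $f\in\mathcal B$ with $\|f\|_2=\|\mathbf x\|_2$ such that, for every operator monotone $h$,*
$$\int h(|t|^2)|f(t)|^2dt\le\sum_j h\big(d(j,a)^2\big)|\mathbf x(j)|^2,$$
$$\int h(|\xi|^2)|\hat f(\xi)|^2d\xi\le\sum_k h\big(d(k,b)^2\big)|\hat{\mathbf x}(k)|^2 .$$
*The integrals are allowed to equal $-\infty$.*

**Corollary 4.** *Let $N$ be even and let $a,b\in\mathbb R^n$ be midpoints. Every signal on $\mathcal D_N^n$ satisfies*
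$$\sum_k d(k,b)^{-p}|\hat{\mathbf x}(k)|^2\le C_{n,p}\sum_j d(j,a)^p|\mathbf x(j)|^2$$
*for $0<p\le2$, $p<n$, and*
$$\sum_j\log d(j,a)\,|\mathbf x(j)|^2+\sum_k\log d(k,b)\,|\hat{\mathbf x}(k)|^2\ge B_n\|\mathbf x\|_2^2 .$$
*Neither constant can be improved uniformly in even $N$.*

### C. How Far from the Grid?

Impulses show that the centers must stay away from the grid. For long signals we can say how far. Define
$$K(\ell):=\ell e^{-\ell^2}\int_0^\ell e^{t^2}dt,\qquad \kappa:=\sup_{\ell>0}K(\ell).$$

**Theorem 5.** *Fix $\alpha,\beta\in[0,1)$, and for each $N$ let $a,b\in\mathbb R$ have offsets $\alpha,\beta$.*

*(a) If $\min(\sin^2\pi\alpha,\sin^2\pi\beta)>\kappa$, then for all large $N$ inequality (1) holds for every nonzero $\mathbf x\in\mathbb C^N$.*

*(b) If $\min(\sin^2\pi\alpha,\sin^2\pi\beta)<\kappa$, then for all large $N$ some $\mathbf x\in\mathbb C^N$ has $v_{\mathbf x}(a)v_{\hat{\mathbf x}}(b)<1/(16\pi^2)$.*

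The function $K(\ell)/\ell$ is Dawson's integral, and numerically $\kappa\approx0.642$, attained near $\ell=1.5$. The critical distance from the grid is thus $\pi^{-1}\arcsin\sqrt\kappa\approx0.296$ samples. The only numerical fact about $\kappa$ used in the proof is
$$\kappa\ge K(1)>e^{-1}\big(1+\tfrac13+\tfrac1{10}\big)>\tfrac12 .$$

The idea behind Theorems 2 and 3 is as follows. Seen from midpoints, a signal is antiperiodic and splits into an even and an odd part. The odd part obeys a Hardy inequality. The even part has a trigonometric interpolant that vanishes at both ends of the period. For even $N$, the discrete time spread exceeds that of this interpolant by an integral of squares. Odd $N$ requires a separate argument with a discrete Gaussian.

## IV. Proofs

### A. Rescaling

In Sections IV-A to IV-E, the Fourier Transform of a function has kernel $(2\pi)^{-n/2}e^{-it\cdot\xi}$. Theorem 1(a) then gives $\|f'\|_2^2+\|tf\|_2^2\ge\|f\|_2^2$.

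Let $a,b$ have offsets $\alpha,\beta$. For $\lambda>0$ we use the coordinates
$$t=\lambda\sqrt{2\pi}\,(j-a),\qquad \xi=\lambda^{-1}\sqrt{2\pi}\,(k-b).$$
The steps are $\delta:=\lambda\sqrt{2\pi/N}$ and $\eta:=\lambda^{-1}\sqrt{2\pi/N}$. The half-periods are $\ell:=N\delta/2$ and $m:=N\eta/2$. Thus
$$\delta m=\eta\ell=\pi,\qquad \ell m=\pi N/2,$$
and the two grids become
$$T:=\delta(\mathbb Z+\alpha)\cap(-\ell,\ell],\qquad\Omega:=\eta(\mathbb Z+\beta)\cap(-m,m].$$
Inner products on $T$ and $\Omega$ carry the weights $\delta$ and $\eta$. Put
$$y(t):=\delta^{-1/2}e^{-2\pi ib(j-a)}\mathbf x(j),\qquad \hat y(\xi):=\frac{\delta}{\sqrt{2\pi}}\sum_{t\in T}y(t)e^{-it\xi}.$$
Then $|\hat y(\xi)|=\eta^{-1/2}|\hat{\mathbf x}(k)|$, and $y\mapsto\hat y$ is unitary.

Let $X$ multiply $y$ by $t$, and let $P$ multiply $\hat y$ by $\xi$. Let $E$ be the least eigenvalue of $H:=X^2+P^2$. We have
$$\langle Hy,y\rangle=2\pi\big(\lambda^2v_{\mathbf x}(a)+\lambda^{-2}v_{\hat{\mathbf x}}(b)\big)\|y\|^2 .$$
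Optimizing in $\lambda$ gives two implications:

- If $E>1$ for every $\lambda$, then (1) holds for all $\mathbf x\ne0$.
- If $E<1$ for some $\lambda$, then some $\mathbf x$ satisfies the reverse strict inequality.

The map $y\mapsto\overline{\hat y}$ exchanges $(\ell,\alpha)$ with $(m,\beta)$ and preserves $E$.

The inversion formula extends $y$ to its *interpolant*
$$y(t)=\frac\eta{\sqrt{2\pi}}\sum_{\xi\in\Omega}\hat y(\xi)e^{it\xi},\qquad t\in\mathbb R,$$
which satisfies
$$y(t+2\ell)=e^{2\pi i\beta}y(t),\qquad\int_{-\ell}^\ell|y|^2=\|y\|^2,\qquad\int_{-\ell}^\ell|y'|^2=\|Py\|^2.\tag{4}$$

### B. Even and Odd Signals

Let $\alpha=\beta=1/2$. Regard $y$ as a $2\ell$-antiperiodic function on $\delta(\mathbb Z+\frac12)$, and $\hat y$ as a $2m$-antiperiodic function on $\eta(\mathbb Z+\frac12)$. Reflection in the origin commutes with the transform, with $X^2$ and with $P^2$. The even and odd signals therefore form orthogonal subspaces, each invariant under $X^2$ and $P^2$.

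If $y$ is even, so is $\hat y$, and antiperiodicity forces $\hat y(m)=0$ when $m\in\Omega$. The interpolant is then a combination of the functions $\cos\xi t$ with $\xi\in\Omega$ and $0<\xi<m$. These vanish at $t=\pm\ell$. Hence $Iy:=y\,1_{[-\ell,\ell]}$ is an even function in $\mathcal B$, and
$$\|Iy\|_2=\|y\|,\qquad\|(Iy)'\|_2=\|Py\|.\tag{5}$$

**Lemma 6.** *If $N$ is even and $y\ne0$ is even, then $\|t\,Iy\|_2<\|Xy\|$.*

*Proof.* By scaling we may take $\ell=\pi$. Then $y(t)=\sum_kc_ke^{ikt}$, where $k\in\mathbb Z+\frac12$, $|k|<N/2$ and $c_{-k}=c_k$. On $[-\pi,\pi]$ we have the absolutely convergent expansion
$$t^2=\frac{\pi^2}3+\sum_{q\ne0}\frac{2(-1)^q}{q^2}e^{iqt}.$$
The sum $\delta\sum_{t\in T}e^{iqt}$ equals $2\pi(-1)^\nu$ if $q=\nu N$ with $\nu\in\mathbb Z$, and vanishes for all other integers $q$.

Expand $t^2|y|^2$ and sum over $T$. The terms with $\nu=0$ give the integral over $[-\pi,\pi]$. Since $N$ is even, the remaining terms give
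$$\|Xy\|^2-\|t\,Iy\|_2^2=4\pi\sum_{k,l}(-1)^{k-l}c_k\overline{c_l}\sum_{\nu\ne0}\frac{(-1)^\nu}{(\nu N-k+l)^2}.$$
From $z^{-2}=\int_0^\infty se^{-zs}ds$ for $z>0$, and $|k-l|<N$, the inner sum equals
$$-2\int_0^\infty\frac{s\cosh((k-l)s)}{e^{Ns}+1}\,ds .$$

The sequence $e_k:=(-1)^{k-1/2}c_k$ is *odd* in $k$, so $\sum_ke_k\cosh ks=0$. Inserting
$$\cosh((k-l)s)=\cosh ks\cosh ls-\sinh ks\sinh ls,$$
we obtain
$$\|Xy\|^2-\|t\,Iy\|_2^2=8\pi\int_0^\infty\Big|\sum_ke_k\sinh ks\Big|^2\frac{s\,ds}{e^{Ns}+1}.$$
This is positive because the functions $\sinh ks$, $k>0$, are linearly independent. ∎

Obtaining a sign from a Laplace representation and a reflection is a device familiar from reflection positivity [16]. The next lemma adapts the square-root weight proof of the discrete Hardy inequality [17].

**Lemma 7.** *For every $N$ and every odd $y\ne0$,*
$$\|Py\|^2>\delta\sum_{t\in T}\frac{|y(t)|^2}{4t^2}.$$

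*Proof.* Write $y_j:=y(j\delta)$ and $d_j:=\min(j,N-j)$ for $j=\frac12,\dots,N-\frac12$. Since $|e^{i\delta\xi}-1|\le\delta|\xi|$, we have $\delta\|Py\|\ge\|y(\cdot+\delta)-y\|$. Oddness and antiperiodicity give $y_{N-1/2}=-y(-\delta/2)=y_{1/2}$. Therefore
$$\delta\|Py\|^2\ge2|y_{1/2}|^2+2|y_{N-1/2}|^2+\sum_{j=1/2}^{N-3/2}|y_{j+1}-y_j|^2 .$$
We must show that the right side exceeds $\sum_j|y_j|^2/(4d_j^2)$. This is clear for $N=1$. Otherwise we use
$$|y_{j+1}-y_j|^2\ge(1-\theta)|y_j|^2+(1-\theta^{-1})|y_{j+1}|^2,\qquad\theta=\sqrt{d_{j+1}/d_j}.$$
At each endpoint, the resulting coefficient of $|y_j|^2$ is at least $3-\sqrt3>1=1/(4d_j^2)$. At an interior point it is at least
$$2-\sqrt{1-1/d_j}-\sqrt{1+1/d_j}>\frac1{4d_j^2}.\qquad∎$$

Since $t^2+1/(4t^2)\ge1$, Lemma 7 gives $H>1$ on odd signals, for every $N$. If $N$ is even, then (5), Lemma 6 and Theorem 1(a) give $H>1$ on even signals. This proves (1) for even $N$. It also proves (1) for $N=1$, where every signal is odd.

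### C. Proof of Theorem 3

Take $\lambda=1$. It suffices to prove the theorem in the rescaled coordinates. Indeed, the substitution $f\mapsto(2\pi)^{n/4}f(\sqrt{2\pi}\,\cdot)$ restores the original ones, and the class (3) is invariant under dilations.

*Step 1: a linear isometry.* Let $n=1$. For $\tau\in T$ put
$$\gamma_\tau(t):=(2\pi\tau^2)^{-1/4}e^{-t^2/(4\tau^2)} .$$
Then $\|\gamma_\tau\|_2=1$, $\|t\gamma_\tau\|_2^2=\tau^2$ and $\|\gamma_\tau'\|_2^2=1/(4\tau^2)$. Split $y=y_e+y_o$ into its even and odd parts, and define a function with values in $\mathbb C^{N+1}$ by
$$Jy:=\Big(Iy_e,\ \big(\delta^{1/2}y_o(\tau)\gamma_\tau\big)_{\tau\in T}\Big).$$
By (5) and Lemmas 6 and 7,
$$\|Jy\|_2=\|y\|,\qquad\|t\,Jy\|_2\le\|Xy\|,\qquad\|(Jy)'\|_2\le\|Py\| .$$

For general $n$, the tensor power $J_n:=J^{\otimes n}$ is an isometry, and the last two inequalities hold in each coordinate. Summing over the coordinates gives
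$$\int|t|^2|J_ny|^2\le\langle Ay,y\rangle,\qquad\int|\xi|^2|\widehat{J_ny}|^2\le\langle A'y,y\rangle,\tag{6}$$
where $A:=\sum_iX_i^2$ and $A':=\sum_iP_i^2$ are positive definite.

*Step 2: other weights.* This step is an instance of the operator Jensen inequality [18], and we give it directly. Fix $y$ and $s>0$, and put $F:=J_ny$ and $G:=J_n(A+s)^{-1}y$. Pointwise,
$$\frac{|F|^2}{|t|^2+s}\ge2\operatorname{Re}(F\cdot\overline G)-(|t|^2+s)|G|^2 .$$
Integrate, use that $J_n$ is an isometry, and apply (6) to $(A+s)^{-1}y$. Arguing in the same way in frequency, we get
$$\int\frac{|F|^2}{|t|^2+s}\ge\langle(A+s)^{-1}y,y\rangle,\qquad\int\frac{|\hat F|^2}{|\xi|^2+s}\ge\langle(A'+s)^{-1}y,y\rangle.\tag{7}$$

*Step 3: a scalar function.* Put $f:=|F|$. This leaves all time integrals unchanged, and $|\nabla f|\le|\nabla F|$ almost everywhere. The multiplier $(|\xi|^2+s)^{-1}$ acts by convolution with a positive integrable kernel, so
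$$\int\frac{|\hat F|^2}{|\xi|^2+s}\le\int\frac{|\hat f|^2}{|\xi|^2+s}.$$
Thus $f\in\mathcal B$, $\|f\|_2=\|y\|$, and (6) and (7) hold with $f$ in place of $F$. Monotone convergence extends (7) to $s=0$.

Finally, we combine (6) and (7) according to (3). The integrand in (3) is at most $u/(1+s)^2$ and $f\in\mathcal B$, so Tonelli's theorem justifies exchanging the integrals. This gives both inequalities of the theorem. ∎

### D. Proof of (1) for Odd Lengths

We first introduce the discrete Gaussian for arbitrary offsets, as it is needed again in Section IV-E. For a Schwartz function $\phi$ and $t\in T$, let
$$Z\phi(t):=\sum_{q\in\mathbb Z} e^{-2\pi i\beta q}\phi(t+2q\ell).$$
Poisson summation gives
$$\widehat{Z\phi}(\xi)=\sum_{q\in\mathbb Z}e^{2\pi i\alpha q}\hat\phi(\xi+2qm),$$
which is the identity used in [1], with offsets. Let $g(t):=e^{-t^2/2}$ and $\psi:=Zg$. For $|\omega|=1$ define
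$$\Psi_{\ell,\omega}(t):=\sum_q\omega^qg(t+2q\ell),$$
$$R_{\ell,\omega}(t):=\sum_q\omega^q\big(t^2-(t+2q\ell)^2\big)g(t+2q\ell).$$
Since $\hat g=g$ and $g=t^2g-g''$, we have $r:=(H-1)\psi=r_1+r_2$, where
$$\begin{aligned}(\psi,r_1)&=(\Psi_{\ell,\omega},R_{\ell,\omega})\ \text{ on }T,&\omega&=e^{-2\pi i\beta},\\(\hat\psi,\hat r_2)&=(\Psi_{m,\omega'},R_{m,\omega'})\ \text{ on }\Omega,&\omega'&=e^{2\pi i\alpha}.\end{aligned}\tag{8}$$

We use Temple's argument [19]. Suppose that, for some $c>0$,
$$\|r\|^2<c\,\langle r,\psi\rangle.\tag{9}$$
Then $\langle(H-1)(H-1-c)\psi,\psi\rangle<0$. Hence $H$ has an eigenvalue in $(1,1+c)$ on any invariant subspace containing $\psi$.

**Lemma 8.** *Let $\ell\ge\pi/2$ and $|t|=\ell-s$ with $0<s\le\ell$. Put $u:=2\ell s$ and $z:=4\ell^2-u$. Then $\Psi_{\ell,-1}(t)>0$ and*
$$0<\frac{R_{\ell,-1}(t)}{\Psi_{\ell,-1}(t)}\le\frac{2u/(e^u-1)+6ze^{-z}}{1-3e^{-z}}<2.01.\tag{10}$$
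*Both functions vanish at $t=\ell$.*

*Proof.* Both functions are even, so let $t=\ell-s$. Put $\rho(w):=(w^2-t^2)g(w)$ and
$$\Delta_k\phi:=\phi((2k+1)\ell-s)-\phi((2k+1)\ell+s).$$
Pairing the terms $q=k$ and $q=-k-1$ gives
$$\Psi=\Delta_0g-\Delta_1g+\Delta_2g-\cdots,\qquad R=\rho(\ell+s)+\Delta_1\rho-\Delta_2\rho+\cdots .$$
Both expressions vanish when $s=0$.

For $w\ge2\ell$ we have $w\ge\pi$ and $w^2-t^2\ge3\ell^2>7$, so
$$\rho''(w)=\big(2-4w^2+(w^2-t^2)(w^2-1)\big)g(w)>0 .$$
Thus $g$ and $\rho$ are convex on $[2\ell,\infty)$ and decrease to zero there. Consequently $\Delta_kg$ and $\Delta_k\rho$ are nonnegative and decreasing in $k\ge1$, and
$$\Psi\ge\Delta_0g-\Delta_1g,\qquad0<R\le\rho(\ell+s)+\Delta_1\rho .$$

At $w=\ell+s,\ 3\ell-s,\ 3\ell+s$, the ratio $g(w)/g(t)$ equals $e^{-u},\ e^{-z},\ e^{-z-3u}$, and $w^2-t^2$ equals $2u,\ 2z,\ 2z+6u$. Using $1-e^{-3u}\le3(1-e^{-u})$, we find
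$$\frac{\Psi}{g(t)}\ge(1-e^{-u})(1-3e^{-z}),\qquad \frac R{g(t)}\le2ue^{-u}+6ze^{-z}(1-e^{-u}).$$
Since $z\ge2\ell^2>4.9$, this proves everything but the numerical bound.

The explicit bound in (10) decreases in $u$ and in $z$. If $u\ge1$, its value at $(u,z)=(1,4.9)$ shows that it is below $1.5$. If $u<1$, then $z>\pi^2-1>8.8$, and it is below $2.008/0.9995<2.01$. ∎

Now let $N\ge3$ be odd and $\alpha=\beta=1/2$. By symmetry we assume $\ell\le m$. If $\ell\le\pi/2$, every $\xi\in\Omega$ has $|\xi|\ge\eta/2\ge1$, so $H>1$. We may therefore assume $\ell>\pi/2$. By Lemma 7, only the even signals remain.

*At most one even eigenvalue lies below $10/\pi$.* As $N$ is odd, $m\in\Omega$, and the interpolant of an even $y$ has frequencies $|\xi|\le m-\eta$. So $\sin^2(\eta t/2)|y(t)|^2$ contains only frequencies $q\eta$ with $q\in\mathbb Z$, $|q|<N$. Its sum over $T$, weighted by $\delta$, therefore equals its integral over $[-\ell,\ell]$. On this interval,
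$$\frac2\pi|t|\le\frac2\eta|\sin(\eta t/2)|\le|t| .$$
Together with (5), this gives
$$\langle Hy,y\rangle\ge\|(Iy)'\|_2^2+\frac4{\pi^2}\|t\,Iy\|_2^2 .$$
On even functions, the operator $-d^2/dt^2+4t^2/\pi^2$ has eigenvalues $2/\pi,10/\pi,18/\pi,\dots$. The claim follows from the min-max principle.

*Some even eigenvalue lies in $(1,3.1)$.* The signal $\psi$ is even. By (8) and Lemma 8,
$$\langle r_1,\psi\rangle>0,\qquad\|r_1\|^2\le2.01\,\langle r_1,\psi\rangle .$$
Next apply Lemma 8 with $m$ in place of $\ell$. At each $\xi\in\Omega\setminus\{m\}$ we have $s\ge\eta$, so $u\ge2m\eta\ge2\pi$. Also $z\ge2m^2\ge\pi N>8.8$. The explicit bound in (10) is then below $0.04$, whence
$$\|r_2\|^2\le0.04\,\langle r_2,\psi\rangle .$$
By the triangle and Cauchy–Schwarz inequalities, $\|r\|^2\le2.05\,\langle r,\psi\rangle$. So (9) holds with $c=2.1$.

Since $3.1<10/\pi$, the eigenvalue just found is the least even eigenvalue. Hence $E>1$, and (1) is proved for all $N$. ∎

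### E. Proof of Theorem 5

The threshold comes from a problem on the circle. Let $W_\ell$ be the space of $f\in W^{1,2}(-\ell,\ell)$ with $f(\ell)=e^{2\pi i\beta}f(-\ell)$, and put
$$Q_\ell(f):=\int_{-\ell}^\ell\big(|f'|^2+(t^2-1)|f|^2\big)\,dt .$$

**Lemma 9.** *If $\sin^2\pi\beta>K(\ell)$, then $Q_\ell(f)>0$ for all nonzero $f\in W_\ell$. If $\sin^2\pi\beta<K(\ell)$, then $Q_\ell(f)<0$ for some $f\in W_\ell$.*

*Proof.* Write $f=gw$. Integration by parts gives
$$Q_\ell(f)=\int_{-\ell}^\ell g^2|w'|^2-2\ell|f(\ell)|^2 .$$
This is positive if $f(\ell)=0$ and $f\ne0$. In general, Cauchy–Schwarz gives
$$4\sin^2(\pi\beta)\,e^{\ell^2}|f(\ell)|^2=|w(\ell)-w(-\ell)|^2\le2\int_0^\ell e^{t^2}dt\int_{-\ell}^\ell g^2|w'|^2 .$$
Hence
$$Q_\ell(f)\ge2\ell\Big(\frac{\sin^2\pi\beta}{K(\ell)}-1\Big)|f(\ell)|^2 .$$
Equality holds when $w'$ is a multiple of $e^{t^2}$, and such a $w$ can be given any boundary values. ∎

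*Proof of (b).* By symmetry, assume $\sin^2\pi\beta<K(\ell)$ for some $\ell$, and fix this $\ell$. Finite sums of the exponentials $e^{i\xi t}$, $\xi\in\frac\pi\ell(\mathbb Z+\beta)$, are dense in $W_\ell$. So one such sum $f$ has $Q_\ell(f)<0$.

Let $N\to\infty$, choosing $\lambda$ to keep $\ell$ fixed. Then $m\to\infty$ and $\delta\to0$, so $f$ is eventually the interpolant of $y:=f|_T$. By (4) and the convergence of Riemann sums, $\langle(H-1)y,y\rangle\to Q_\ell(f)$. Thus $E<1$ for all large $N$.

*Proof of (a).* Suppose that $E\le1$ along a sequence of pairs $(N,\lambda)$ with $N\to\infty$. By symmetry, after passing to a subsequence, we may assume $\ell\le m$. Then $m\to\infty$ and $\delta\to0$. Since $E\ge(\pi\min(\beta,1-\beta)/\ell)^2$, the numbers $\ell$ stay away from zero. A further subsequence falls under one of two cases.

*Case 1: $\ell\to\ell_0\in(0,\infty)$.* By (4), the interpolants of unit eigenvectors for $E$ are bounded in $W^{1,2}$ on every bounded interval. A subsequence converges weakly on each such interval, and locally uniformly, to a function $f$. Its restriction lies in $W_{\ell_0}$ and has unit $L_2$ norm. The Riemann sums $\|Xy\|^2$ converge to $\int_{-\ell_0}^{\ell_0}t^2|f|^2$, so lower semicontinuity gives $Q_{\ell_0}(f)\le0$. This contradicts Lemma 9.

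*Case 2: $\ell\to\infty$.* Now $\eta\to0$ as well. We first bound the second eigenvalue of $H$. If the interpolant satisfies $y(0)=0$, then $|y(t)|^2\le|t|\,\big|\int_0^t|y'|^2\big|$. Hence
$$\delta\sum_{t\in T}\big(\tfrac32-t^2\big)|y(t)|^2\le S\,\|Py\|^2,\qquad S:=\max_\pm\ \delta\sum_{t\in T,\ \pm t>0}|t|\big(\tfrac32-t^2\big)_+ .$$
Since $S\to9/16<1$, we eventually have $\langle Hy,y\rangle\ge\frac32\|y\|^2$ on a hyperplane. So at most one eigenvalue of $H$ lies below $3/2$.

Next we verify (9). For $t=\pm(\ell-s)\in T$ with $0\le s\le\ell$, all terms in (8) other than $q=0$ and $q=\mp1$ have $|t+2q\ell|\ge2\ell$. Uniformly in $s$,
$$\psi(t)=g(\ell-s)+\omega^{\mp1}g(\ell+s)+O(e^{-2\ell^2}),$$
$$r_1(t)=-4\ell s\,\omega^{\mp1}g(\ell+s)+O(\ell^2e^{-2\ell^2}).$$
We have $g(\ell-s)g(\ell+s)=e^{-\ell^2-s^2}$ and $g(\ell+s)^2=e^{-\ell^2-s^2}e^{-2\ell s}$. The quantities $\ell se^{-2\ell s}$ and $(\ell s)^2e^{-2\ell s}$ are bounded. It follows that
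$$\operatorname{Re}\big(r_1\overline\psi\big)=e^{-\ell^2-s^2}\big(-4\ell s\cos2\pi\beta+O(1)\big)+O(\ell^2e^{-2\ell^2}),$$
$$|r_1|^2=O(e^{-\ell^2-s^2})+O(\ell^2e^{-2\ell^2}).$$
Now $\delta\sum_Tse^{-s^2}\to1$ and $\delta\sum_Te^{-s^2}=O(1)$. Summing over $T$ therefore gives
$$\operatorname{Re}\langle r_1,\psi\rangle=\big(-4\cos2\pi\beta+o(1)\big)\,\ell e^{-\ell^2},\qquad\|r_1\|^2=O(e^{-\ell^2}).$$
The same estimates hold for $r_2$, with $(m,\alpha)$ in place of $(\ell,\beta)$.

Both cosines are negative, because $\kappa>1/2$. Hence eventually
$$\|r\|^2\le2\|r_1\|^2+2\|r_2\|^2<\tfrac12\langle r,\psi\rangle .$$
By (9), $H$ has an eigenvalue in $(1,3/2)$. It must be the least one, which contradicts $E\le1$. ∎

### F. The Remaining Assertions

We return to the normalization of Sections I and III.

To prove (2), let $a_0$ minimize $v_{\mathbf x}(\cdot)$, and represent each $j$ so that $|j-a_0|=d(j,a_0)$. The quadratic polynomial
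$$a\mapsto\|\mathbf x\|_2^{-2}\sum_j(j-a)^2|\mathbf x(j)|^2$$
majorizes $v_{\mathbf x}(a)$ and equals $v_{\mathbf x}$ at $a_0$. It is therefore $v_{\mathbf x}+(a-a_0)^2$. A midpoint $a$ nearest to $a_0$ thus has $v_{\mathbf x}(a)\le v_{\mathbf x}+1/(4N)$. The same applies to $\hat{\mathbf x}$, and (1) gives (2).

The inequalities of Corollary 4 follow by applying Theorem 1 to the function $f$ of Theorem 3, with $h(u)=u^{p/2}$, $-u^{-p/2}$ and $\log u$.

It remains to show that the constants in (1) and Corollary 4 are optimal. For a Schwartz function $f$, consider Nam's signal
$$\mathbf x_f(j):=N^{-n/4}\sum_{l\in\sqrt N\mathbb Z^n}f(j+l),$$
which satisfies $\hat{\mathbf x}_f=\mathbf x_{\hat f}$ by Poisson summation. Take $a=b=(1,\dots,1)/(2\sqrt N)$, and represent $j$ in the cube of side $\sqrt N$ centered at $a$. Then $\mathbf x_f(j)-N^{-n/4}f(j)$ is uniformly $O(N^{-M})$ for every $M$.

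Up to negligible errors, each sum in question is thus a Riemann sum for the corresponding integral in Theorem 1. On the cell of side $N^{-1/2}$ centered at $j-a$ we have
$$|t|/2\le|j-a|\le|t|+\sqrt n .$$
Dominated convergence therefore applies, even to the singular weights, and the sums converge to the integrals as $N\to\infty$. Optimality is inherited from Theorem 1. ∎

## V. Discussion and Conclusion

Measuring spreads from midpoints restores Heisenberg's inequality for all finite signals. One standard transform has this choice built in. On even signals of length $N=2M$, the transform of Section IV-B is the orthonormal DCT-IV of size $M$. So if $C$ is the DCT-IV of a nonzero $c\in\mathbb C^M$, then
$$\sum_{j=0}^{M-1}\big(j+\tfrac12\big)^2|c_j|^2\ \sum_{k=0}^{M-1}\big(k+\tfrac12\big)^2|C_k|^2>\frac{M^2}{4\pi^2}\|c\|_2^4 .$$

Theorem 3 also applies outside signal processing. The hydrogen bound $-\Delta-2\zeta/|t|\ge-\zeta^2$ on $\mathbb R^3$ gives, for every even $N$, all midpoints $a,b$ and all $\zeta>0$,
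$$4\pi^2\sum_kd(k,b)^2|\hat{\mathbf x}(k)|^2-2\zeta\sum_j\frac{|\mathbf x(j)|^2}{d(j,a)}\ge-\zeta^2\|\mathbf x\|_2^2 .$$
This Fourier grid discretization thus never undershoots the true ground state energy, however coarse the grid.

Some questions remain open. We have proved Theorem 3 only for even lengths, and we do not know whether it holds for odd ones. Theorem 5 does not cover offsets exactly at the threshold, and it gives no explicit bound on the length required. It would be interesting to determine, for each fixed $N$, the exact set of offsets for which (1) holds.
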